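# One Estimate Is Enough: Maximize to Explore Solves Every Learnable Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning (RL) algorithms fit one hypothesis to the data and then act on that hypothesis alone. *Maximize to Explore* (MEX) is of this kind, and it is sample-efficient whenever the generalized eluder coefficient (GEC) is small. Conditions of this type have been known only to be sufficient. The algorithms known to handle every learnable class instead aggregate many hypotheses and solve a minimax problem in each episode.

We show that one hypothesis is always enough, provided that the map from hypotheses to policies is chosen well. First, every model class that can be learned to accuracy $\epsilon$ in $N$ episodes has GEC $O(N^2+N\epsilon^{-2})$ under suitable data-independent maps. The quadratic dependence is optimal. For finite classes, low GEC is therefore necessary as well as sufficient. Second, on every finite class $\mathcal H$, MEX attains the minimax sample complexity up to a factor $O(\log^4|\mathcal H|)$. Third, if the map may depend on the episode index, MEX attains the minimax regret over $K$ episodes, up to an additive $\sqrt K$ and factors polylogarithmic in $|\mathcal H|$ and $K$. The dependence on the index cannot be removed. No structural assumption is made on the dynamics, and the method extends to Markov games.

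## 1 Introduction

Online RL with general function approximation has two main theories.

The first starts from simple algorithms and looks for conditions under which they explore well. It has produced the Bellman rank, the witness rank, bilinear classes and the Bellman eluder dimension, all of which are subsumed by the GEC of Zhong et al. (2022). The MEX algorithm of Liu et al. (2023) is a particularly simple member of this family. In each episode it maximizes one objective, predicted value minus weighted loss, and executes a policy that depends only on the maximizer.

The second theory starts from lower bounds. The decision-estimation coefficient (DEC) of Foster et al. (2021, 2023a) characterizes learnability up to the logarithm of the class size. Its algorithm, E2D, needs an online estimator that aggregates many hypotheses, and it solves a minimax problem at each new estimate.

The first theory seems to be strictly weaker. Some easy problems require policies that are informative but optimal for no hypothesis, and greedy optimism takes exponentially long on them. MEX does allow an exploration policy that differs from the greedy one. However, that policy sees only a point estimate, which does not record what remains uncertain. This leads to the question:

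> *Is there a learnable problem that cannot be solved by fitting a single hypothesis and acting on it?*

For finite model classes, we show that there is none. The basic construction is to **replay a learner inside the current hypothesis**. Given an estimate $f$, simulate any successful learner against $f$, and execute in the real environment one of the policies that it tried. The simulation differs from a real run only after it reaches a policy on which $f$ is wrong. Until then, the simulations for all hypotheses are dominated by one common distribution, that of the real run. This domination forces a small GEC.

### 1.1 Main Contributions

1. **Low GEC is necessary for learning.** Any learner with $N$ episodes and $J\le N$ rounds of adaptivity yields maps with GEC $O\big((J+1)(N+\epsilon^{-2})\big)$, whether the class is finite or not (Theorem 4.1). The best achievable GEC thus characterizes sample complexity, up to polynomial factors and $\log|\mathcal H|$.

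2. **MEX is nearly minimax optimal on every finite class.** With one fixed map it attains the optimal sample complexity up to $O(\log^4|\mathcal H|)$ (Theorem 4.3). With a fixed sequence of maps, the regret of the policies it executes is
$$\big(\mathsf R^*(K)+\sqrt K\big)\cdot\mathrm{polylog}(|\mathcal H|,K),$$
where $\mathsf R^*(K)$ is the minimax regret (Theorem 4.4).

3. **The qualifications are unavoidable.** The quadratic bound on the GEC is tight, the regret theorem fails without the episode index, and planning must be allowed to be approximate (Proposition 5.2).

These results are statistical and concern model-based hypotheses. The maps are fixed before any data are seen, but they depend on the class and may be expensive to evaluate. Our logarithmic factors are larger than those of E2D, and we have not optimized them.

### 1.2 Related Works

**Sufficient conditions for exploration.** Structural conditions for optimistic or sampling-based algorithms were given by Jiang et al. (2017), Sun et al. (2019), Du et al. (2021), Jin et al. (2021) and Zhong et al. (2022). Liu et al. (2023) proved that MEX, a descendant of the reward-biased estimator of Kumar and Becker (1982), succeeds under low GEC. In these works the exploration policy is supplied separately for each example. To our knowledge, no earlier result shows that a suitable one always exists.

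**Decision-estimation coefficients.** Foster et al. (2021, 2023a) and Chen et al. (2024) prove general upper and lower bounds, and Foster et al. (2023b) treat games. Chen et al. (2022) bound DECs by the coefficients that govern optimistic maximum likelihood and posterior sampling. Our results go in the opposite direction.

**Acting on a point estimate.** Choosing experiments from the maximum likelihood estimate goes back to Chernoff (1959), whose guarantees are asymptotic. Finite-sample reductions to offline estimation are known for contextual bandits (Simchi-Levi and Xu, 2022), coverable MDPs (Amortila et al., 2024) and contextual partial monitoring (Balagopalan et al., 2026). The closest general result is that of Foster et al. (2024). They convert the entire sequence of offline estimates into an online estimator and feed it to E2D. They also prove that a memoryless conversion is impossible. We show that memoryless *decision making* is nevertheless always possible.

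**Techniques.** Lemma A.1 uses a counting argument of the kind developed for coverability by Xie et al. (2023). Lemma C.2 is a variant of the Hellinger chain rules of Jayram (2009) and Foster et al. (2021). Simulating a learner on a reference model, and localizing by value, are standard in the DEC literature. Halving around a majority hypothesis is classical in exact learning (Hegedüs, 1995), and our median is the metric median used by Hsu and Sabato (2016). The random clustering in Lemma A.4 is due to Miller et al. (2013, 2015). Stabilizing estimates by random rounding is familiar from replicable learning (Impagliazzo et al., 2022).

### 1.3 Notations and Outlines

We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. For densities $P$ and $Q$, the squared Hellinger distance and the Le Cam divergence are
$$D_{\rm H}(P,Q)=\frac12\int(\sqrt P-\sqrt Q)^2,\qquad D_{\rm LC}(P,Q)=\int\frac{(P-Q)^2}{2(P+Q)}.$$

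Sections 2 and 3 give the setting and the algorithm. Section 4 states the main results, Section 5 gives examples and lower bounds, and Section 6 treats games. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Online Reinforcement Learning with a Model Class

Let $\Pi$ be a set of policies. A *model* $f$ assigns to each $\pi\in\Pi$ a law $f(\pi)$ for the observation produced by one episode. The observation may be a trajectory of an MDP or of a partially observable process. We assume that these laws have densities and that all maps are measurable.

The return of an episode is a known function of the observation, normalized to $[0,1]$. Let $V_f^\pi$ be its mean under $f(\pi)$, and put
$$V_f=\sup_\pi V_f^\pi,\qquad G_f(\pi)=V_f-V_f^\pi .$$
The true model $f^*$ belongs to a known class $\mathcal H$.

A *design* is a distribution $q\in\Delta(\Pi)$. We extend $V_f^q$ and $G_f(q)$ by averaging. Each design defines a pseudometric on models, bounded by $1$:
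$$\rho_q(f,g)=\Big(\mathbb E_{\pi\sim q}D_{\rm H}\big(f(\pi),g(\pi)\big)\Big)^{1/2}.$$

A *learner* is a randomized rule that chooses policies adaptively and may produce a final output. It is defined on every sequence of observations, so it can also be simulated on models outside $\mathcal H$. It has *$J$ rounds* if its episodes form $J$ consecutive batches, with the size and policies of each batch fixed when that batch starts. Every learner with $N$ episodes has $N$ rounds.

**Performance metrics.** Let $\mathsf N^*(\epsilon)$ be the least number of episodes with which some learner outputs a policy $\hat\pi$ satisfying $\mathbb E\,G_{f^*}(\hat\pi)\le\epsilon$ for all $f^*\in\mathcal H$. For executed policies $\pi^1,\dots,\pi^K$, let
$$\mathrm{Regret}(K)=\sum_{k=1}^KG_{f^*}(\pi^k),\qquad \mathsf R^*(K)=\inf_{\text{learners}}\ \sup_{f^*\in\mathcal H}\mathbb E\,\mathrm{Regret}(K).$$

### 2.2 Generalized Eluder Coefficient

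Fix an exploration map $\pi_{\exp}:\mathcal H\to\Delta(\Pi)$ and a prediction map $\pi_{\rm out}:\mathcal H\to\Delta(\Pi)$. The total in-sample error of a sequence $f^1,\dots,f^K$ is
$$\mathcal E=\sum_{k=1}^K\sum_{i<k}\rho^2_{\pi_{\exp}(f^i)}(f^k,f^*).$$

**Definition 2.1 (GEC).** The coefficient $d_{\rm GEC}(\epsilon)$ is the least $d$ such that, for all $K$ and all $f^*,f^1,\dots,f^K\in\mathcal H$,
$$\sum_{k=1}^K\Big(V_{f^k}-V_{f^*}^{\pi_{\rm out}(f^k)}\Big)\le\sqrt{d\,\mathcal E}+\sqrt{dK}+\epsilon K.\tag{1}$$
We write $d^*(\epsilon)$ for its infimum over the two maps.

Since $\sqrt{d\mathcal E}=\inf_{\mu>0}\{\mu\mathcal E/2+d/(2\mu)\}$, this is the model-based condition of Liu et al. (2023), written for whole trajectories. There is one substantive difference. They take $\pi_{\rm out}(f)$ to be exactly optimal for $f$, whereas ours will be $\epsilon$-optimal. Proposition 5.2(c) shows that this relaxation is needed.

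## 3 Algorithm Framework: MEX with Fixed Maps

**Algorithm 1 (MEX; Liu et al., 2023).** The inputs are a finite class $\mathcal H$, a parameter $\eta>0$, and data-independent maps $\pi_{\exp}^1,\dots,\pi_{\exp}^K$ and $\pi_{\rm out}$. For $k=1,\dots,K$:

1. Choose
$$f^k\in\arg\max_{f\in\mathcal H}\big\{V_f-\eta L^{k-1}(f)\big\},\qquad L^{k-1}(f)=-\sum_{i<k}\log f(\pi^i)(o^i).$$
2. Draw $\pi^k\sim q^k:=\pi^k_{\exp}(f^k)$, execute it, and observe $o^k$.
3. Predict $\pi_{\rm out}(f^k)$.

The maps are *stationary* if $\pi^k_{\exp}$ does not depend on $k$, as in the original algorithm. We read $\eta=\infty$ as maximum likelihood. The only statistical fact we need is the following standard one.

**Lemma 3.1 (Generalization).** With probability at least $1-\delta$, for all $k$ and all $f\in\mathcal H$,
$$\sum_{i<k}\rho^2_{q^i}(f,f^*)\le\tfrac12\big(L^{k-1}(f)-L^{k-1}(f^*)\big)+\log(|\mathcal H|/\delta).$$

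*Proof.* See Appendix C. ∎

Step 1 gives $L^{k-1}(f^k)-L^{k-1}(f^*)\le1/\eta$. So for $\eta\ge1$, with probability at least $1-\delta$,
$$\sum_{i<k}\rho^2_{q^i}(f^k,f^*)\le\beta\quad\text{for all }k,\tag{2}$$
where $\beta=1+\log(|\mathcal H|/\delta)$.

**Replay maps.** Let $\mathsf A$ be a learner that uses exactly $N$ episodes, after padding its last round if necessary. Its *replay maps* are defined by simulating $\mathsf A$ against $f$:

- $\pi_{\exp}(f)$ is the law of the policy used in a uniformly random episode of the simulation.
- $\pi_{\rm out}(f)$ is the law of the output of the simulation.

The simulation uses no real data.

## 4 Sample Complexity and Regret Analysis

Our first result is a converse to the guarantee for MEX.

**Theorem 4.1 (Learnability implies low GEC).** Let $\mathcal H$ be any class and let $\epsilon\in(0,1)$. Suppose that a learner with $J$ rounds and at most $N$ episodes has expected gap at most $\epsilon$ on every $f\in\mathcal H$. Then there are stationary maps with $G_f(\pi_{\rm out}(f))\le\epsilon$ for all $f$, and
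$$d_{\rm GEC}(3\epsilon)\le144\,(J+1)\big(N+\lceil\epsilon^{-2}\rceil\big).$$

*Proof.* See Appendix A.2. ∎

**Corollary 4.2 (GEC characterizes learnability).** For every finite class and every $\epsilon\in(0,1)$,
$$d^*(3\epsilon)\lesssim\big(\mathsf N^*(\epsilon)+1\big)\big(\mathsf N^*(\epsilon)+\epsilon^{-2}\big),\qquad \mathsf N^*(3\epsilon)\lesssim\frac{(1+d^*(\epsilon))\log(3|\mathcal H|/\epsilon)}{\epsilon^2}.$$

*Proof.* See Appendix A.2. ∎

The two maps can also be made equal. If $d$ is the bound in Theorem 4.1, the mixture $(1-\epsilon)\pi_{\rm out}(f)+\epsilon\,\pi_{\exp}(f)$ is $2\epsilon$-optimal for $f$. Using it for both maps gives $d_{\rm GEC}(4\epsilon)\le d/\epsilon$, directly from (1). Thus on-policy optimism succeeds on every learnable finite class, for some approximate planner.

For finite classes, the quadratic loss can be replaced by a polylogarithmic one. The next theorem allows an arbitrary goal: each $f$ comes with a set of *acceptable* outputs, such as its $\epsilon$-optimal policies.

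**Theorem 4.3 (Sample complexity of MEX).** Let $\mathcal H$ be finite. Suppose that some learner with $N\ge1$ episodes returns an acceptable output with probability at least $0.99$ on every $f\in\mathcal H$. Then there are stationary maps and
$$K\lesssim N\log(2|\mathcal H|)\cdot\min\big\{N,\ \log^3(2|\mathcal H|)\big\}$$
with the following property. For every $\eta\in[1,\infty]$ and $f^*\in\mathcal H$, a draw from $\pi_{\rm out}(f^k)$, with $k$ uniform in $\{1,\dots,K\}$, is acceptable with probability at least $0.8$.

*Proof.* See Appendix A.3. ∎

We now turn to regret, where every exploratory episode is charged.

**Theorem 4.4 (Online regret of MEX).** For every finite $\mathcal H$ and every $K$, there are maps $\pi^1_{\exp},\dots,\pi^K_{\exp}$ such that, for every $\eta\in[1,\infty]$ and $f^*\in\mathcal H$,
$$\mathbb E\,\mathrm{Regret}(K)\lesssim\big(\mathsf R^*(K)+\sqrt K\big)\cdot\log^{10}(2K|\mathcal H|)\,\log^5(2K).$$

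*Proof.* See Appendix A.4. ∎

Replay alone does not give Theorem 4.4. A hypothesis that fits the data may, with small probability, lead the simulation to a policy that is very bad for $f^*$. We therefore build in advance a shallow tree of experiments, whose nodes are overlapping subsets of $\mathcal H$. The episode index and the estimate select a few nodes of this tree. The overlaps are wide enough that every selected node contains $f^*$, however the estimate fluctuates. They are also thin enough that $f^*$ lies in only $O(\log|\mathcal H|)$ leaves.

Theorems 4.3 and 4.4 use the estimates only through (2). They therefore hold for plain maximum likelihood, and even when an adversary picks each $f^k$ subject to (2). With the right maps, the value term of the objective is harmless but is not needed.

## 5 Examples and Limits of the Framework

### 5.1 Markov Decision Processes

**Proposition 5.1.** Let $\mathcal H$ consist of episodic MDPs with horizon $H$, a fixed initial state and known rewards in $[0,1]$. If (1) holds with coefficient $d$, then the GEC condition of Liu et al. (2023) holds with coefficient $4H^2d$. Here the discrepancy is their per-step Hellinger distance, and $\pi_{\rm out}(f)$ replaces the greedy policy.

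*Proof.* See Appendix B. ∎

### 5.2 Lower Bounds

Consider the *prefix class* $\mathcal H=\{0,1\}^n$, whose policies are the binary strings of length at most $n$. Under $f$:

- A string $z$ of length less than $n$ has return $0$. It reveals the next bit of $f$ if $z$ is a prefix of $f$, and gives $\bot$ otherwise.
- A string $z$ of length $n$ has return $\mathbf 1\{z=f\}$.

Playing only greedy policies takes $\Omega(2^n)$ episodes, while reading the bits in order takes $n$. The replay map of the latter learner queries a random prefix of the current estimate.

**Proposition 5.2.**

(a) For the prefix class, $\mathsf N^*(0)\le n$ and $d^*(1/4)\ge(n-1)^2/256$.

(b) For every $K\ge16$ there is a class with $|\mathcal H|=K$ and $\mathsf R^*(K)\le\sqrt K$ on which every stationary map has worst-case expected regret $\Omega(K^{3/4})$, however the estimates are chosen.

(c) For every $n\ge2$ and $\epsilon\in(0,1)$ there is a class with $|\mathcal H|=n$ and $\mathsf N^*(\epsilon)=0$ on which exact planning forces $d_{\rm GEC}(1/4)\ge n/16$, for every exploration map.

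*Proof.* See Appendix B. ∎

## 6 Extensions to Markov Games

Let $\Pi$ be the joint policies of a Markov game with any number of players. Let $G_f(\pi)\in[0,1]$ be any gap function, such as the normalized Nash gap. In a zero-sum game, the exploitability of the max-player's policy gives the regret studied by Liu et al. (2023). The term $V_f$ in Algorithm 1 may now be any function with values in $[0,1]$.

Theorem 4.3 applies unchanged, with approximate equilibria as the acceptable outputs. For regret, recall the DEC
$$\mathsf{dec}_\gamma=\sup_{\bar f}\ \inf_{q\in\Delta(\Pi)}\ \max_{f\in\mathcal H}\big\{G_f(q)-\gamma\rho_q^2(f,\bar f)\big\},$$
where $\bar f$ ranges over all models.

**Theorem 6.1 (Online regret for general gaps).** For every finite $\mathcal H$, gap function $G$, integer $K$ and $\gamma\ge1$, there are maps $\pi^1_{\exp},\dots,\pi^K_{\exp}$ such that, for every $\eta\in[1,\infty]$ and $f^*\in\mathcal H$,
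$$\mathbb E\,\mathrm{Regret}(K)\le K\cdot\mathsf{dec}_\gamma+O\big(\gamma\log^{10}(2K|\mathcal H|)\log^5(2K)\big).$$

*Proof.* See Appendix A.4. ∎

Up to the logarithmic factor, this is the guarantee of E2D. Here all minimax problems are solved before the first episode, and each episode needs only one maximization.

## 7 Conclusions

Fitting one hypothesis and acting on it is a universal way to learn a finite model class. With suitable maps, the GEC is small exactly when the class is learnable, and MEX is minimax optimal up to polylogarithmic factors. Two questions remain open: the optimal power of $\log|\mathcal H|$, and whether an analogous converse holds for model-free hypotheses, which cannot be simulated.

## A Proof of Main Theoretical Results

The *transcript* of a learner consists of its random seed, drawn at the start, and its observations. Its policies and output are functions of the transcript. We write $P_f$ and $\mathbb E_f$ for the law and expectation of the transcript under a model $f$.

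### A.1 The Replay Lemma

**Lemma A.1.** Let $\pi_{\exp}$ be the replay map of a learner with $J$ rounds and $N$ episodes. For any models $f^*,f^1,\dots,f^K$,
$$\sum_{k=1}^KD_{\rm LC}(P_{f^k},P_{f^*})\le2J+6\sqrt{JN\mathcal E}.$$

*Proof.* Let $P^k_j$ and $P^*_j$ be the densities of the history before round $j$ under $f^k$ and $f^*$. Define two functions of this history:
$$w_j^k=\frac{2P^k_j}{P^k_j+P^*_j}\in[0,2],\qquad h_j^k=\min\Big\{1,\ 2\sum_{\pi\text{ in round }j}D_{\rm H}\big(f^k(\pi),f^*(\pi)\big)\Big\}.$$
Since $D_{\rm H}$ is subadditive over product measures, Lemma C.2 gives
$$D_{\rm LC}(P_{f^k},P_{f^*})\le\sum_{j=1}^J\mathbb E_{f^*}[w_j^kh_j^k].\tag{3}$$
Since $w^i_jP^*_j\le2P^i_j$, the definition of the replay map gives
$$\sum_{j=1}^J\mathbb E_{f^*}[w^i_jh^k_j]\le2\sum_{j=1}^J\mathbb E_{f^i}[h^k_j]\le4N\rho^2_{\pi_{\exp}(f^i)}(f^k,f^*).\tag{4}$$

Fix $\theta>0$ and let $W^k_j=\sum_{i<k}w^i_j$. At every history,
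$$w^k_jh^k_j\le w^k_j\,\mathbf 1\{W^k_j<\theta\}+\frac2\theta W^k_jh^k_j,\qquad\sum_kw^k_j\,\mathbf 1\{W^k_j<\theta\}\le\theta+2.$$
Sum (3) over $k$ and apply (4). This bounds the left side of the lemma by $J(\theta+2)+8N\mathcal E/\theta$. Optimizing over $\theta$ completes the proof. ∎

### A.2 Proof of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Append one round in which the learner executes its output $\hat\pi$ for $\lceil\epsilon^{-2}\rceil$ episodes and records the average return $\hat v$. The new learner has $J'=J+1$ rounds and $N'=N+\lceil\epsilon^{-2}\rceil$ episodes. Take its replay maps. Then $G_f(\pi_{\rm out}(f))\le\epsilon$, and hence $V_f\le\mathbb E_f\hat v+\epsilon$.

Let $Z=|\hat v-V_{f^*}^{\hat\pi}|\in[0,1]$. A variance bound gives $\mathbb E_{f^*}Z\le\epsilon/2$. By Lemma C.1,
$$V_f-V_{f^*}^{\pi_{\rm out}(f)}\le\epsilon+\mathbb E_fZ\le3\epsilon+2D_{\rm LC}(P_f,P_{f^*}).$$
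Set $d=144J'N'$. By Lemma A.1, the left side of (1) is at most $3\epsilon K+4J'+\sqrt{d\mathcal E}$. If $K\ge4J'$, then $4J'\le\sqrt{dK}$. Otherwise the left side is at most $K\le\sqrt{dK}$. In both cases (1) holds at accuracy $3\epsilon$. ∎

*Proof of Corollary 4.2.* The first inequality is Theorem 4.1 with $J=N=\mathsf N^*(\epsilon)$.

The second is the argument of Liu et al. (2023). Suppose that (1) holds with $d\ge1$. Put $\ell=\log(3|\mathcal H|/\epsilon)$ and $\eta=\sqrt{d/(16K\ell)}$. By the choice of $f^k$ and Lemma 3.1, with probability at least $1-\epsilon/3$,
$$\sum_k(V_{f^*}-V_{f^k})\le-2\eta\mathcal E+2\eta K\ell .$$
Add (1) and use $\sqrt{d\mathcal E}\le2\eta\mathcal E+d/(8\eta)$ to obtain
$$\sum_kG_{f^*}(\pi_{\rm out}(f^k))\le2\sqrt{dK\ell}+\epsilon K.$$
For $K=\lceil4d\ell/\epsilon^2\rceil$, the prediction at a uniformly random episode has expected gap at most $3\epsilon$. ∎

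### A.3 Proof of Theorem 4.3

**Step 1: reducing the number of rounds.** Let $\mathsf A$ be the given learner. Put
$$J=1+\lceil\log_{3/2}|\mathcal H|\rceil,\qquad r=\frac1{240\sqrt N},\qquad n=\big\lceil25r^{-2}\log(100J|\mathcal H|)\big\rceil .$$
Define a learner $\mathsf A'$ that starts with $U=\mathcal H$ and repeats the following round.

1. Let $\bar f$ be the median model of $U$ (Lemma C.3). Let $q$ be the replay design of $\mathsf A$ on $\bar f$.
2. Execute $n$ independent draws from $q$. Let $g\in U$ maximize the likelihood of this batch.
3. If $\rho_q(g,\bar f)\le r$, stop and return the output of a fresh simulation of $\mathsf A$ on $\bar f$. Otherwise replace $U$ by $\{f\in U:\rho_q(f,g)\le r/5\}$.

By Lemma C.3, each replacement keeps at most two thirds of $U$, and it always keeps $g$. So $\mathsf A'$ stops within $J$ rounds.

Apply Lemma 3.1 to each batch. With probability at least $0.99$, every round has $\rho_q(g,f^*)\le r/5$, so $f^*$ stays in $U$. On this event the last round has $\rho_q(\bar f,f^*)\le6r/5$. By Lemmas C.1 and C.2, the transcripts of $\mathsf A$ on $\bar f$ and on $f^*$ are then within total variation $2\sqrt N\rho_q(\bar f,f^*)\le0.01$. Hence $\mathsf A'$ fails with probability at most $0.03$.

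**Step 2: replay.** Of the learners $\mathsf A$ and $\mathsf A'$, take the one with the smaller product $J_0N_0$ of rounds and episodes. Then
$$J_0N_0\lesssim N\min\{N,\log^3(2|\mathcal H|)\}.$$
Run MEX with its replay maps. By (2) with $\delta=0.01$, we have $\mathcal E\le K\beta$ with probability at least $0.99$. On this event, Lemmas C.1 and A.1 bound the average probability of an unacceptable prediction by
$$3\cdot0.03+\frac{4J_0+12\sqrt{J_0N_0K\beta}}K .$$
This is at most $0.19$ once $K$ is a sufficiently large constant multiple of $J_0N_0\beta$. The total failure probability is then at most $0.2$. ∎

### A.4 Proof of Theorems 4.4 and 6.1

Throughout, $r_0=K^{-1/2}$. We first isolate a one-step property that implies both theorems.

**Definition A.2.** Let $\alpha,\Gamma\ge0$, and let $\Phi$ map subsets of $\mathcal H$ to nonnegative integers, monotonically under inclusion. The class *admits $(\alpha,\Gamma,\Phi)$-progress* if, for every nonempty $U\subseteq\mathcal H$ and every model $\bar f$, there are a design $q$ and a radius $r\ge r_0$ such that:

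- **(P1)** $G_f(q)\le\alpha+\Gamma\max\{r,\rho_q(f,\bar f)\}^2$ for all $f\in U$.
- **(P2)** If $r>r_0$, then $\Phi(\{f\in U:\rho_q(f,\bar f)\le r\})<\Phi(U)$.

**Lemma A.3 (Low regret gives progress).** Let $G_f(\pi)=V_f-V_f^\pi$. Suppose that a learner has expected regret at most $R$ over $K$ episodes on every $f\in\mathcal H$, where $R\ge\sqrt K$. Then $\mathcal H$ admits $(0,15000R,\Phi)$-progress with $\Phi(\mathcal H)\le2+\log_2K$.

*Proof.* For nonempty $U$, let $w(U)=\max_{f\in U}V_f-\min_{f\in U}V_f$. Set
$$\Phi(U)=1+\big\lceil\log_2\max\{1,Kw(U)\}\big\rceil,\qquad\Phi(\emptyset)=0.$$
Fix $U$ and $\bar f$. Write $w=w(U)$ and $v=\min_{f\in U}V_f$. Let $T=\min\{K,\lceil24R/w\rceil\}$, with $T=K$ if $w=0$.

Simulate the learner on $\bar f$. Stop after the first episode $\tau$ at which either $\tau=T$ or
$$\sum_{i\le\tau}\big(v-V_{\bar f}^{\pi^i}\big)>11R.$$
Define
$$n=\mathbb E_{\bar f}\,\tau,\qquad q=\frac1n\,\mathbb E_{\bar f}\sum_{i\le\tau}\delta_{\pi^i},\qquad r^2=\max\Big\{\frac1{400n},\frac1K\Big\}.$$

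*Proof of (P1).* We have $wT\le25R$, and the stopped sum is at most $11R+1\le12R$. By Lemma C.1 and Jensen's inequality,
$$\mathbb E_{\bar f}\sum_{i\le\tau}\big|V^{\pi^i}_{\bar f}-V^{\pi^i}_f\big|\le\sqrt2\,n\,\rho_q(f,\bar f).\tag{5}$$
For $f\in U$ we have $V_f\le v+w$, so
$$G_f(q)\le37R/n+\sqrt2\,\rho_q(f,\bar f).$$
The first term is at most $14800Rr^2$. The second is at most $\sqrt{2K}\max\{r,\rho_q(f,\bar f)\}^2$, because $r\ge K^{-1/2}$. Since $R\ge\sqrt K$, (P1) follows.

*Proof of (P2).* Suppose that $r>r_0$, so $r^2=1/(400n)$ and $n<K/400$. Let $B=\{f\in U:\rho_q(f,\bar f)\le r\}$. We may assume that $B$ is nonempty. For $f\in B$, define the event
$$E_f=\Big\{\sum_{i\le\tau}G_f(\pi^i)\le10R\Big\}\cap\Big\{\sum_{i\le\tau}\big|V^{\pi^i}_{\bar f}-V^{\pi^i}_f\big|\le R\Big\}.$$

By Lemmas C.1 and C.2, the stopped transcripts under $f$ and $\bar f$ are within total variation $\sqrt{4nr^2}=0.1$. By Markov's inequality, the first condition fails with probability at most $0.1$ under $f$, hence at most $0.2$ under $\bar f$. By (5) and $n\le R^2$, the second fails with probability at most $0.1$ under $\bar f$. Thus $P_{\bar f}(E_f)\ge0.7$.

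On $E_f$,
$$-R\le\sum_{i\le\tau}\big(V_f-V_{\bar f}^{\pi^i}\big)\le11R.\tag{6}$$
Since $v\le V_f$, the threshold is not exceeded, so $\tau=T$ on $E_f$. Hence $0.7T\le n<K/400$. This forces $T=\lceil24R/w\rceil<K$, and so $Kw>24$.

For $f,f'\in B$, the events $E_f$ and $E_{f'}$ intersect. Then (6) gives $|V_f-V_{f'}|\le12R/T\le w/2$. Therefore $\Phi(B)<\Phi(U)$. ∎

**Lemma A.4 (Progress gives maps).** Suppose that a finite class admits $(\alpha,\Gamma,\Phi)$-progress. Put
$$X=\lceil\log_2(2|\mathcal H|)\rceil,\qquad J=\big(\Phi(\mathcal H)+\lceil\log_{3/2}|\mathcal H|\rceil+1\big)\big(\lceil\log_2K\rceil+2\big).$$
For every $\beta\ge1$ there are maps $\pi^1_{\exp},\dots,\pi^K_{\exp}$ such that all $f^*,f^1,\dots,f^K\in\mathcal H$ satisfying (2), with $q^k=\pi^k_{\exp}(f^k)$, obey
$$\sum_{k=1}^KG_{f^*}(q^k)\le K\alpha+O(\Gamma\beta X^4J^5).$$

*Proof.* **Step 1: a random tree.** Each node $u$ carries a nonempty set $U_u\subseteq\mathcal H$ and a triple $(\bar f_u,q_u,r_u)$. Write
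$$\rho_u=\rho_{q_u},\qquad s_u=\max_{f\in U_u}\rho_u(f,\bar f_u).$$
At a *fresh* node, $\bar f_u$ is the median model of $U_u$, and $(q_u,r_u)$ is given by Definition A.2. Every other node inherits the triple of its parent. The root is fresh and carries $\mathcal H$.

A node is a leaf if $s_u\le r_u$. At any other node, set
$$\lambda_u=\frac{40X}{s_u},\qquad\kappa_u=\frac{s_u}{320JX}.$$
Draw independent exponential variables $(\xi_g)_{g\in U_u}$ of rate $\lambda_u$, conditioned on all of them being at most $s_u/40$. The conditioning event has probability at least $1-|\mathcal H|e^{-X}\ge1/2$. For $g\in U_u$ and every $f\in\mathcal H$, define
$$e_{u,g}(f)=\rho_u(f,g)-\xi_g-\min_{g'\in U_u}\big\{\rho_u(f,g')-\xi_{g'}\big\}.$$
This function is nonnegative and $2$-Lipschitz with respect to $\rho_u$.

Create one child for each $g$ for which the set
$$C_g=\{f\in U_u:e_{u,g}(f)\le\kappa_u\}$$
is nonempty. The child carries $C_g$. It is fresh exactly when one of the following holds:

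- (i) Some $f\in C_g$ has $\rho_u(f,\bar f_u)>s_u/2$.
- (ii) $r_u>r_0$, and every $f\in C_g$ has $\rho_u(f,\bar f_u)\le r_u$.

Every leaf has $r_u=r_0$. For a fresh leaf this follows from (P2), and for any other leaf it follows from rule (ii). By (P1), every $f\in U_u$ therefore satisfies
$$G_f(q_u)\le\alpha+\begin{cases}\Gamma s_u^2&\text{if $u$ is internal},\\ \Gamma/K&\text{if $u$ is a leaf}.\end{cases}\tag{7}$$

**Step 2: every path has at most $J$ nodes.** For $f\in C_g$, taking $g'=f$ in the minimum gives $\rho_u(f,g)\le\xi_g+\kappa_u\le s_u/20$. So $C_g$ has diameter at most $s_u/10$.

Let $U^\circ$ be the set carried by the last fresh node at or above $u$. In case (i), Lemma C.3 gives $|C_g|\le\frac23|U^\circ|$, since $s_u/10<s_u/8$. In case (ii), (P2) gives $\Phi(C_g)<\Phi(U^\circ)$. Neither the size nor $\Phi$ increases along a path. Hence a path has at most $\Phi(\mathcal H)+\log_{3/2}|\mathcal H|+1$ fresh nodes.

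Each inheriting node has at most half the radius $s$ of its parent. Radii are at most $1$, and a node of radius at most $r_0$ is a leaf. So at most $\lceil\log_2K\rceil+1$ inheriting nodes follow each fresh node.

**Step 3: every hypothesis lies in few leaves.** Fix $f$. If $f\in U_u$ and $u$ is internal, then $f$ has $e_{u,g}(f)=0$ for some $g$, so it lies in at least one child. By Lemma C.4, for $t\ge1$ it lies in more than $t$ children with conditional probability at most
$$2(\lambda_u\kappa_u)^t\le p^t,\qquad p=\frac1{4J}.$$
The factor $2$ accounts for the conditioning in Step 1.

Consequently, the number of leaves containing $f$ is stochastically dominated by generation $J$ of a branching process whose offspring law is geometric on $\{1,2,\dots\}$ with success probability $1-p$. A geometric sum of independent, identically distributed geometric variables is geometric, and the success probabilities multiply. So this generation is geometric with success probability $(1-p)^J\ge3/4$. It exceeds $X$ with probability at most $4^{-X}<1/|\mathcal H|$.

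By a union bound, we can **fix a tree in which every $f\in\mathcal H$ lies in at most $X$ leaves**. Every node containing $f$ lies on a path to a leaf containing $f$. Hence $f$ lies in at most $XJ$ nodes in total, and in at most $X$ nodes of any antichain.

**Step 4: the maps.** Assign to each node $u$ a window $I_u$ of consecutive episodes. The root's window starts at episode $1$, and a child's window starts just after its parent's ends. A leaf's window is infinite. An internal node's window has length
$$n_u=\big\lceil X\beta(4J/\kappa_u)^2\big\rceil .$$

Let $|v|$ denote the depth of a node $v$. Let $\sigma_v(f)$ be the maximum of $e_{u,g}(f)/\kappa_u$ over the edges $(u,g)$ on the path to $v$, with $\sigma_{\rm root}=0$. Thus $U_v=\{f:\sigma_v(f)\le1\}$. Call $v$ *active* for $(k,f)$ if
$$k\in I_v\qquad\text{and}\qquad\sigma_v(f)\le1-|v|/J.$$

At least one node is active, as we see by following edges with $e_{u,g}(f)=0$. The active nodes contain $f$ and form an antichain, so there are at most $X$ of them. Define $\pi^k_{\exp}(f)$ to be the uniform mixture of their designs $q_v$.

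**Step 5: every active node contains $f^*$.** Call $v$ *secure* if
$$\sigma_v(f^*)\le1-(|v|+\tfrac12)/J.$$
Ancestors of secure nodes are secure. We prove two claims together, by induction on $|v|$.

- (a) If all proper ancestors of $v$ are secure, and $k\le K$ is not earlier than the start of $I_v$, then $|\sigma_v(f^k)-\sigma_v(f^*)|\le1/(2J)$.
- (b) If $v$ is secure, then it is active for $(k,f^k)$ at every $k\in I_v$ with $k\le K$.

For (a), let $u$ be a proper ancestor of $v$. By (b) for $u$, the design $q_u$ had weight at least $1/X$ throughout $I_u$, which ended before episode $k$. Condition (2) gives
$$(n_u/X)\,\rho_u^2(f^k,f^*)\le\beta,\qquad\text{so}\qquad\rho_u(f^k,f^*)\le\kappa_u/(4J).$$
The Lipschitz property of $e_{u,g}$ proves (a). Claim (b) follows from (a) and the definition of a secure node.

Now let $v$ be active for $(k,f^k)$. The root contains $f^*$, so assume $|v|\ge1$. Walk down the path $v_0,\dots,v_{|v|}=v$. If $v_0,\dots,v_{j-1}$ are secure, then (a) gives
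$$\sigma_{v_j}(f^*)\le\sigma_v(f^k)+\frac1{2J}\le1-\frac{|v|-1/2}J.$$
For $j<|v|$, this shows that $v_j$ is secure, so the walk continues. For $j=|v|$, it shows that $f^*\in U_v$.

**Step 6: summing the gaps.** By Step 5 and (7),
$$\sum_{k=1}^KG_{f^*}(q^k)\le K\alpha+\Gamma+\Gamma\sum_{\substack{u\text{ internal}\\ f^*\in U_u}}n_us_u^2 .$$
The last sum has at most $XJ$ terms. Each is at most $1+X\beta(1280J^2X)^2$. This proves the lemma. ∎

*Proof of Theorem 4.4.* Apply Lemma A.3 with $R=\mathsf R^*(K)+\sqrt K$. Then apply Lemma A.4 with $\beta=1+\log(K|\mathcal H|)$. Condition (2) fails with probability at most $1/K$, which adds at most $1$ to the expected regret. Finally,
$$\beta,X\lesssim\log(2K|\mathcal H|),\qquad J\lesssim\log(2K|\mathcal H|)\log(2K),$$
which gives the stated bound. ∎

*Proof of Theorem 6.1.* By the definition of the DEC, the class admits $(\mathsf{dec}_\gamma+1/K,\gamma,0)$-progress, always with $r=r_0$. Lemma A.4 uses the gap only through (P1). Conclude as in the preceding proof. ∎

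## B Proofs for the Examples

### B.1 Proof of Proposition 5.1

Apply Lemmas C.1 and C.2 along a single trajectory. They bound $D_{\rm H}(f(\pi),f^*(\pi))$ by four times the sum of the per-step Hellinger discrepancies, in expectation under $f^*$ and $\pi$. Substitute this into (1) and multiply by $H$ to undo the normalization of returns. ∎

### B.2 Proof of Proposition 5.2

**Part (a).** Reading the bits in order shows that $\mathsf N^*(0)\le n$. Fix any maps satisfying (1) with coefficient $d$ and $\epsilon=1/4$.

Draw $f^*$ uniformly. For $j=1,\dots,n-1$ in order, list $m$ hypotheses of *stage* $j$. Each agrees with $f^*$ before bit $j$, differs at bit $j$, and has fresh uniform bits afterwards. Thus $K=m(n-1)$, and each hypothesis is marginally uniform. Given any one of them, the last bit of $f^*$ is uniform. So the left side of (1) has expectation at least $K/2$.

Let $a_l$ be the probability that $\pi_{\exp}(f)$ produces a string of length $l$ when $f$ is uniform. Take $i<k$, with stages $j\le j'$. A string of length $l$ separates $f^k$ from $f^*$ only if $l\ge j'-1$ and the string is a prefix of one of them. Given $f^i$, each of these two has uniform bits after position $j$. So the prefix event has probability at most $2^{1+j-l}$. Writing $t=l+1-j$,
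$$\mathbb E\,\mathcal E\le m^2\sum_la_l\sum_{j\le j'\le l+1}2^{1+j-l}\le m^2\sum_{t\ge0}(t+1)2^{2-t}=16m^2 .$$
Taking expectations in (1) gives $K/4\le4m\sqrt d+\sqrt{dK}$. Divide by $m$ and let $m\to\infty$.

**Part (b).** Let $\mathcal H=\{1,\dots,K\}$ and $\Pi=\{0,\dots,K\}$. Under $f$, a policy $i\ge1$ has return $\mathbf 1\{i=f\}$. Policy $0$ has return $1-K^{-1/4}$. It reveals $f$ with probability $K^{-3/4}$, and reveals nothing otherwise. Playing $0$ until $f$ is revealed gives expected regret at most $\sqrt K$.

A stationary map offers at most $K$ designs. Suppose first that some policy $f\ge1$ has mass below $3/4$ in all of them. Then the expected regret under $f$ is at least $K^{3/4}/4$.

Otherwise, distinct policies need distinct designs, so every design puts mass at least $3/4$ on a nonzero policy. Draw $f^*$ uniformly and let $t=\lfloor K^{3/4}/4\rfloor$. Until $f^*$ is revealed or played, the run coincides with one that is independent of $f^*$. So $f^*$ is revealed or played within $t$ episodes with probability at most $tK^{-3/4}+t/K\le1/2$. Each of these episodes therefore has gap $1$ with probability at least $1/4$. The expected regret is at least $t/4$.

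**Part (c).** Use the class from (b) with $n$ hypotheses, but let policy $0$ have return $1-\epsilon$ and reveal nothing. Then $\mathsf N^*(\epsilon)=0$, while exact planning gives $\pi_{\rm out}(f)=f$.

Draw $f^*,f^1,\dots,f^K$ independently and uniformly. The left side of (1) has expectation at least $K/2$. Only the policies $f^k$ and $f^*$ can separate these two hypotheses, so $\mathbb E\,\mathcal E\le K^2/n$. Hence $K/4\le K\sqrt{d/n}+\sqrt{dK}$. Let $K\to\infty$. ∎

## C Technical Lemmas

*Proof of Lemma 3.1.* Given the past, the square root of the likelihood ratio of $f$ to $f^*$ in episode $i$ has mean $1-\rho^2_{q^i}(f,f^*)$. Therefore
$$\exp\Big(\sum_{i\le k}\rho^2_{q^i}(f,f^*)-\tfrac12\big(L^k(f)-L^k(f^*)\big)\Big)$$
is a nonnegative supermartingale that starts at $1$. Apply Ville's inequality and a union bound over $f$. ∎

**Lemma C.1 (Le Cam divergence).** We have $D_{\rm H}\le D_{\rm LC}\le2D_{\rm H}$ and $D_{\rm TV}^2\le D_{\rm LC}$. For every function $Z$ with values in $[0,1]$,
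$$\mathbb E_PZ\le3\,\mathbb E_QZ+2D_{\rm LC}(P,Q).$$

*Proof.* The first claim follows from $P+Q\le(\sqrt P+\sqrt Q)^2\le2(P+Q)$. The second is Cauchy–Schwarz. For the third, $(P-3Q)(P+Q)\le(P-Q)^2$ gives $P\le3Q+(P-Q)^2/(P+Q)$. Multiply by $Z$ and integrate. ∎

**Lemma C.2 (Chain rule).** Let $P$ and $Q$ be laws of $(z_0,\dots,z_J)$ with the same marginal for $z_0$. Let $P_j,Q_j$ be the densities of $(z_0,\dots,z_{j-1})$. Let $D_j$ be the value of $D_{\rm H}$ between the two conditional laws of $z_j$ given that history. Then
$$D_{\rm LC}(P,Q)\le\sum_{j=1}^J\int\frac{2P_jQ_j}{P_j+Q_j}\min\{1,2D_j\}\le4\sum_{j=1}^J\mathbb E_QD_j .$$

*Proof.* Let $m_j=2P_jQ_j/(P_j+Q_j)$, with $0/0=0$. Then $\int m_1=1$ and $D_{\rm LC}(P,Q)=1-\int m_{J+1}$.

Fix a history with $m_j>0$. Let $a,b$ be the conditional densities of $z_j$ under $P,Q$, and let $\lambda=P_j/(P_j+Q_j)$. Then
$$m_{j+1}=m_j\cdot\frac{ab}{\lambda a+(1-\lambda)b}.$$
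The fraction of $m_j$ lost at this step is
$$1-\int\frac{ab}{\lambda a+(1-\lambda)b}=\int\frac{\lambda(1-\lambda)(a-b)^2}{\lambda a+(1-\lambda)b}\le\int(\sqrt a-\sqrt b)^2=2D_j.$$
The inequality uses $\lambda(1-\lambda)(\sqrt a+\sqrt b)^2\le\lambda a+(1-\lambda)b$, which is Cauchy–Schwarz. The fraction lost is also at most $1$. Telescoping gives the first bound, and $m_j\le2Q_j$ gives the second. ∎

**Lemma C.3 (Median model).** For every nonempty finite set $U$ of models, there is a model $\bar f$ such that, for all $f\in U$ and all designs $q$,
$$\big|\{g\in U:\rho_q(f,g)<\tfrac14\rho_q(f,\bar f)\}\big|\le\tfrac23|U|.$$

*Proof.* Write $\rho_\pi$ for the pseudometric of the point mass at $\pi$. For $g\in U$, let $b_\pi(g)$ be the least radius of a closed $\rho_\pi$-ball around $g$ that contains more than half of $U$. Let $g_\pi$ minimize $b_\pi$, and set $\bar f(\pi)=g_\pi(\pi)$.

The majority balls around $f$ and $g_\pi$ intersect, so $\rho_\pi(f,\bar f)\le2b_\pi(f)$. By the minimality of $b_\pi(f)$, at least half of the $g\in U$ satisfy
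$$\rho_\pi^2(f,g)\ge a(\pi):=\rho^2_\pi(f,\bar f)/4.$$

Let $\bar a=\mathbb E_qa(\pi)$. The claim is trivial if $\bar a=0$. Otherwise, the quantity $Y(g)=\mathbb E_q\min\{\rho^2_\pi(f,g),a(\pi)\}$ lies in $[0,\bar a]$ and has average at least $\bar a/2$ over $U$. Every $g$ in the set of the lemma has $Y(g)<\bar a/4$. If that set is a fraction $x$ of $U$, then $1/2\le x/4+(1-x)$, so $x\le2/3$. ∎

**Lemma C.4 (Exponential shifts; Miller et al., 2015).** Let $Y_g=\xi_g-c_g$ for finitely many $g$, where the $c_g$ are constants and the $\xi_g$ are independent exponentials of rate $\lambda$. For $t\ge1$, the probability that more than $t$ of the $Y_g$ lie within $\kappa$ of their maximum is at most $(\lambda\kappa)^t$.

*Proof.* We may assume that there are more than $t$ variables. Condition on the $(t+1)$-st largest value $y$ and on the set of indices of the $t$ larger values. These $t$ variables are then independent, each conditioned to exceed $y$. By memorylessness, each is at most $y+\kappa$ with probability at most $1-e^{-\lambda\kappa}\le\lambda\kappa$. The event in question requires this of all $t$ of them. ∎
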